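# Limits of Binary Search on Unknown Terrain for Active Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many action queries are needed to locate an expert's goal in a grid-world whose movement costs are unknown but lie within a constant factor of one another. If the costs are known, $O(\log n)$ queries suffice on a grid of side $n$. If they are not, the learner can still follow the expert for $O(n)$ steps. We show that in three or more dimensions it can do little better. For every $\delta>0$ there is a constant cost ratio at which $n^{1-\delta}$ randomized queries do not even reveal which half of the grid contains the goal. In the plane the same holds for $\exp((\log n)^{1-\delta})$ queries. Both bounds hold for a noiseless expert with a unique optimal action in every state. We also discuss reward feedback: with optimally shaped rewards, $O(\log n\log\log n)$ queries suffice in every fixed dimension.

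## 1 Introduction

*Inverse reinforcement learning* (IRL) infers the purpose of an expert from its behavior (Ng and Russell, 2000). In *active* IRL the learner picks the states in which that behavior is shown. Melo and Lopes (2013) pick them by multi-class generalized binary search (GBS). Under a geometric condition on the set $\mathcal H$ of candidate policies, they obtain a sample complexity logarithmic in $|\mathcal H|$.

Their experiments include navigation tasks such as the puddle-world, where the expert heads for a goal while avoiding costly terrain. A few queries identify the task, and the authors credit the structure of the domain. However, their learner is also given a list of 500 rewards that contains the true one. This suggests a question: *does the geometry of the domain make binary search possible, or is the list needed?*

Without a list the terrain cannot be recovered from few queries, but the goal is described by only $O(\log n)$ bits. Moreover, when the costs lie within a constant factor of one another, every optimal path is within that factor of being shortest. One would therefore expect to find the goal quickly without learning the terrain. We prove that this is impossible in every dimension above one.

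The rest of this section reviews related work and lists our contributions. Section 2 fixes the model, Section 3 states the results, and Section 4 discusses what remains open. Proofs are collected in the appendix.

### 1.1 Related Work

Action queries for IRL go back to Lopes et al. (2009). The guarantees for GBS by Nowak (2011), Melo and Lopes (2013) and Mussmann and Liang (2018) scale with $\log|\mathcal H|$. For unrestricted terrain this is proportional to the number of states. Later analyses of IRL (Lindner et al., 2022; Metelli et al., 2023; Bajgar et al., 2025) aim at the reward or at a good policy, and do not address the cost of locating a goal.

The closest work is *binary search in graphs*. Emamjomeh-Zadeh et al. (2016) find a target among $V$ vertices with $\log_2V$ queries, each returning the first edge of a shortest path. They assume that the edge lengths are known. Deligkas et al. (2019) prove a linear lower bound when the answers need only lie on approximately shortest paths. Their adversary lets two adjacent vertices point at each other, which no optimal expert with positive costs can do. To our knowledge, exact answers for unknown lengths of bounded ratio have not been studied, and no lower bound beyond $\Omega(\log n)$ was available for them.

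Polynomial lower bounds are known for local search and for fixed points on grids (Hirsch et al., 1989; Aaronson, 2006; Zhang, 2006). Like that of Aldous (1983), they hide a path, and so do we. The local search bounds hold even when function values are revealed. With a bounded cost ratio, values make the search easy (Section 3.3), so those instances cannot serve here. Our planar construction borrows the hidden spine of the "herringbones" with which Etessami et al. (2020) proved an $\Omega(\log^2n)$ bound for Tarski fixed points. It also uses the familiar device of replacing grid vertices by planar gadgets (e.g., Chen and Deng, 2009).

### 1.2 Contributions

- A *nearly linear lower bound* in dimension three and above. As the cost ratio grows, its exponent approaches that of watching one full demonstration.
- A *lower bound of $\exp((\log n)^{1-\delta})$ in the plane*, which excludes polylogarithmic search in ordinary grid-worlds.
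- Two simple upper bounds, adapted from known arguments, showing that either a short list of tasks or shaped reward feedback restores fast search.

## 2 Background and Notation

### 2.1 Navigation Tasks

The state-space is $\mathcal X=\{-n,\dots,n\}^D$, with the $\ell_1$ distance $|x-y|$. An action moves the agent to an adjacent state. A *task of contrast $\rho$* consists of an absorbing goal $g$ and symmetric costs $c(x,y)\in[1,\rho]$ on the edges. The reward of a move is $-c(x,y)$, and there is no discounting. We write $J(x)=-V^*(x)$ for the least cost of reaching $g$ from $x$. Then

$$|x-g|\le J(x),\qquad |J(x)-J(y)|\le\rho|x-y|. \tag{1}$$

### 2.2 Action Queries

The learner knows $\mathcal X$ and $\rho$. It may randomize and has unlimited computation. An *action query* at $x$ returns an optimal move, or reports that $x=g$.

By (1), following the answers from the origin finds the goal within $\rho Dn+1$ queries. For $D=1$, ordinary binary search applies.

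## 3 Active Goal Search on Unknown Terrain

### 3.1 Preliminaries

Navigation tasks always offer informative queries, without any neighborly assumption. This follows from the median argument of Emamjomeh-Zadeh et al. (2016).

**Proposition 1 (Search with a List).** *For every distribution over tasks of contrast $\rho$, there is a state at which each move is optimal with probability at most $\rho/(\rho+1)$. Hence, given a list $\mathcal H$ containing the true task, GBS finds the goal within $1+(\rho+1)\ln|\mathcal H|$ queries.*

*Proof.* See Appendix A.1.

The obstacle will be that the answers are informative about the terrain and not about the goal. We build the hard tasks on a sparse part of the grid first.

**Definition 1 (Flow).** A *network* $N$ is a finite subgraph of $\mathbb Z^D$. A *flow* on $N$ consists of a potential $F:N\to\mathbb R$ and a pointer $\pi(x)$ to a neighbor in $N$ at every vertex other than some designated *sinks*. It has *slope* $\eta>0$ if $F(x)-F(\pi(x))\ge\eta$ for every pointer. It is *$\Lambda$-Lipschitz* if $|F(x)-F(y)|\le\Lambda|x-y|$ for all $x,y\in N$, with distance measured in $\mathbb Z^D$.

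**Definition 2 (Hardness).** A *family* is a collection of flows on one network, indexed by a *direction* $\sigma\in\{+,-\}$ and a random *seed* $\omega$. A query returns the pointer at a vertex, or reports a sink. It *hits* the family if its answers under $(+,\omega)$ and $(-,\omega)$ differ. The family has *hardness* $M$ if, for each fixed $\sigma$ and every learner,

$$\mathbb P[\text{some query hits}]\le\mathbb E[\text{number of queries}]/M.$$

It *hides a goal* if each flow has slope 1 and a single sink, whose first coordinate has sign $\sigma$.

**Lemma 1.** *Suppose that a family of $\Lambda$-Lipschitz flows in $\mathcal X$ hides a goal and has hardness $M$. Then there is a distribution over tasks of contrast $2\Lambda+2$, with unique optimal actions, on which every learner making $\tau$ action queries guesses the sign of the goal's first coordinate with probability at most $\frac12+\frac{\tau}{2M}$.*

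*Proof.* See Appendix A.2.

### 3.2 Lower Bounds for Action Queries

**Theorem 1 (Three or More Dimensions).** *Let $D\ge3$ and $\delta>0$. There is a constant $\rho$ and, for each $n$, a distribution over tasks of contrast $\rho$ with the following property. Every learner making at most $n^{1-\delta}$ action queries guesses the sign of the goal's first coordinate with probability at most $\frac12+o(1)$.*

*Proof.* See Appendix A.4.

In these tasks the direction of travel shows only on one hidden line, the *highway*. Since $J$ is Lipschitz, the highway must lie in a valley, and a learner could normally find it by bisecting on the direction of the inflow. We prevent this by routing the inflow, at every scale, through *switches*. Each switch is a smaller copy of the construction, whose setting shows only on its own highway. The main point is that this nesting can continue to any depth without increasing the contrast.

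Let $q_D(n,\rho)$ be the least number of action queries that finds the goal with probability $2/3$ in every task of contrast $\rho$. Theorem 1 and the upper bound of Section 2.2 give the following.

**Corollary 1 (Optimal Exponent).** *For $D\ge3$,*

$$\lim_{\rho\to\infty}\ \liminf_{n\to\infty}\frac{\log q_D(n,\rho)}{\log n}=1.$$

This construction needs paths that pass over one another. In the plane we use a different recursion, which gives a weaker bound.

**Theorem 2 (The Plane).** *For $D=2$, Theorem 1 holds with $\exp((\log n)^{1-\delta})$ in place of $n^{1-\delta}$.*

*Proof.* See Appendix A.5.

### 3.3 Discussion and Extensions

**Noise and Discounting:** The lower bounds persist under any noise that the learner could add to the answers itself. They also hold for every discount factor $\gamma\ge1-1/n$. Given a hard task with policy $\pi$, charge $J(x)-\gamma J(\pi(x))$ for the edge $\{x,\pi(x)\}$ and $(2D+1)\rho+1$ for every other edge. Since $0\le J\le2D\rho n$, the contrast stays bounded, and $J$ solves the discounted Bellman equation with the same unique optimal actions.

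**Reward Feedback:** Melo and Lopes (2013) observed that reward queries become far more useful after *shaping* (Ng et al., 1999). Shaping with the optimal value function gives the reward

$$\tilde r(x,y)=-c(x,y)+J(x)-J(y).$$

Such feedback allows Lipschitz branch-and-bound (cf. Munos, 2011).

**Proposition 2 (Shaped Rewards).** *Fix $D$ and $\rho$, and suppose that a query returns $\tilde r(x,y)$ plus independent Gaussian noise of fixed variance. Then $O(\log n\log\log n)$ queries find the goal with probability $2/3$.*

*Proof.* See Appendix A.6.

## 4 Discussion

The geometry of a grid-world does not by itself support binary search for the goal. Fast worst-case guarantees for action queries require prior knowledge of the terrain, even if the learner has no interest in the terrain.

Three questions remain open.

1. We have no sublinear upper bound in the plane, so Theorem 2 may not be tight.
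2. Our contrasts are large constants and our terrains are adversarial. The results say nothing about contrast close to 1 or about random terrain.
3. The lower bounds do not cover learners that combine action queries with queries for the unshaped costs.

## A Proofs

### A.1 Proof of Proposition 1

Let $x$ minimize $\mathbb E[J(x)]$, and suppose that the move to $y$ is optimal with probability $p$. By (1),

$$0\le\mathbb E[J(y)-J(x)]\le-p+\rho(1-p),$$

so $p\le\rho/(\rho+1)$. GBS queries the state that minimizes the largest such probability under the uniform distribution on the remaining candidates. Each answer therefore either reveals the goal or removes at least a fraction $1/(\rho+1)$ of them. The true task is never removed. ∎

### A.2 Proof of Lemma 1

Given a flow $(\pi,F)$ on $N$ with sink $g$, define on $\mathcal X$

$$G(x)=\min_{u\in N}\big(F(u)+\Lambda|x-u|\big)+(\Lambda+1)\operatorname{dist}(x,N).$$

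For $x\notin N$, let $\pi(x)$ be a neighbor closer to $N$, chosen by a rule that depends on $N$ alone. The function $G$ extends $F$, is $(2\Lambda+1)$-Lipschitz, and falls by at least 1 along every pointer. In particular, the pointers lead to $g$.

Give the edge $\{x,\pi(x)\}$ the cost $G(x)-G(\pi(x))$, and every other edge the cost $2\Lambda+2$. A move from $x$ to $y$ costs at least $G(x)-G(y)$, with equality only for $y=\pi(x)$. Thus $\pi$ is the unique optimal policy, and queries outside $N$ carry no information.

Draw $\sigma$ uniformly. For a fixed seed and fixed coins of the learner, the runs under $\sigma=+$ and $\sigma=-$ agree until the first hit. If there is no hit, at most one of them guesses correctly. A hit has probability at most $\tau/M$. ∎

### A.3 Two Auxiliary Lemmas

**Lemma 2.** *Suppose that a learner obtains information about a random variable $Z$ only by testing events $\{Z\in E\}$. Give each test the weight $\mathbb P[Z\in E]$. Then the probability that some test succeeds is at most twice the expected total weight of the tests made.*

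*Proof.* Fix the coins. While all tests fail, the learner follows a fixed sequence of tests. Let $p_k$ be the probability that the $k$th is the first to succeed, and let $P=\sum p_k$. The $k$th test has weight at least $p_k$ and is reached with probability $1-\sum_{l<k}p_l$. The expected weight is therefore at least $P-P^2/2\ge P/2$. ∎

**Lemma 3.** *Let a set be a union of pieces, each lying in a possibly degenerate box with corners in $s\mathbb Z^D$. Suppose that any two boxes are disjoint or share exactly one point, which belongs to both pieces. If $F$ is $\Lambda$-Lipschitz on each piece and on all pairs at distance at least $s$, then $F$ is $\Lambda$-Lipschitz.*

*Proof.* Disjoint boxes are at least $s$ apart. If the boxes of $u$ and $v$ share only the point $p$, then $p$ lies between $u$ and $v$ in every coordinate, so $|u-v|=|u-p|+|p-v|$. ∎

### A.4 Proof of Theorem 1

Fix an integer $m\ge5$ and put $B=16m$ and $r_j=B^jr_0$, with $r_0$ chosen below. Coordinates are $(t,y,z)$. The letter $K$ denotes constants that depend only on $m$.

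**The network.** A *$j$-cell* is a network in a copy of the box

$$[0,r]\times[0,12r]\times[0,10Br],\qquad r=r_j.$$

Its *end faces* are $t=0$ and $t=r$. It has an *in-port* at $(r/4,6r,10Br)$ and an *out-port* at $(3r/4,6r,10Br)$. A *row* is a sequence of $j$-cells glued along end faces.

A *$j$-switch* is a row of $8B^2+1$ $j$-cells. Its *input* is the in-port of the central cell. Its two *outputs*, called *pass* and *exit*, are the out-ports of the first and last cell.

A 0-cell consists of the segment $[0,r_0]\times\{6r_0\}\times\{0\}$, whose endpoints we call *joints*, and two paths from its midpoint to the ports. The paths avoid the end faces, and the whole is a star with four arms.

For $j\ge1$, write $r=r_j$ and $s=r_{j-1}$. For each $i=1,\dots,m$, a $j$-cell contains:

- a *floor row* $R_i$ of $B$ $(j-1)$-cells, occupying $[0,r]\times[13is,(13i+12)s]\times[0,10r]$;
- a $(j-1)$-switch $\Sigma_i$, with its $t,y,z$ axes turned along $z,t,y$, occupying $[13is,(13i+12)s]\times[r,11r]\times[11r,11r+8Br+s]$.

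It also contains the following connections:

- **(C1)** from its own in-port, and from the out-ports of all cells of the rows $R_i$, to the input of $\Sigma_1$;
- **(C2)** from the pass of $\Sigma_i$ to the input of $\Sigma_{i+1}$, or to its own out-port if $i=m$;
- **(C3)** from the exit of $\Sigma_i$ to the in-port of the first cell of $R_i$;
- **(C4)** from the out-port of each cell of $\Sigma_i$, other than the two end cells, to the in-port of that same cell.

Connections with the same destination are merged into a tree, called a *conduit*, whose leaves are the ports concerned. Its pointers always lead to the destination.

The interior of the cell, minus the $2m$ disjoint boxes above, is a connected open subset of $\mathbb R^3$. It stays connected when finitely many segments are removed. We can therefore draw the conduits one after another with axis-parallel segments and rational coordinates, so that they are disjoint and meet the boxes and the cell's boundary only at their own ports.

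We use the same drawing, rescaled, at every level. All corners then lie in $(r/E)\mathbb Z^3$ for an integer $E$ depending only on $m$. Take $r_0$ to be a fixed multiple of $4E$ large enough to draw the 0-cell.

**Seeds and directions.** The *floor cells* of a $j$-switch are its own cells, the cells of their floor rows, and so on down to level 0. A floor cell of level $i$ has an *address* in $[m]^{j-i}$, which lists the floor rows leading to it. The segments of the 0-cells with address $w\in[m]^j$ form a straight line through the switch.

Every switch, at every depth, draws an independent uniform secret address $w^*\in[m]^j$. Its seed consists of $w^*$ and the seeds of the switches inside it. A floor cell is *active* if its address is a prefix of $w^*$ and it is not contained in one of the two end cells. The segments of the active 0-cells form the *highway*.

The direction of a switch selects an output: exit for $+$ and pass for $-$. In a floor cell with address $w$, we set $\Sigma_i$ to exit if the cell is active and $wi$ is a prefix of $w^*$. We denote this index by $i^*$. Every other $\Sigma_i$ is set to pass.

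**The potential at joints and ports.** Consider a $j$-switch with direction $\sigma$. Measure $t$ from the start of its central cell, so that its end cells start at $t=\pm4B^2r_j$. Put

$$h(t)=\begin{cases}-|t|/(4B^2)&\text{if }\sigma t\ge0,\\ |t|&\text{otherwise.}\end{cases}$$

Put $f(w^*)=0$. For $w\ne w^*$, put $f(w)=3r_i$ if the longest common prefix of $w$ and $w^*$ has length $j-i$. Thus $f$ varies by at most $3r_i$ over the lines through any floor cell of level $i$.

With an additive constant $b_0$ fixed below, give the joint at position $t$ on line $w$ the value

$$F=b_0+h(t)+f(w).$$

For a floor cell $Q$ of length $r$ starting at $t_Q$, let $b(Q)=b_0+h(t_Q)+\min f$, where the minimum is over the lines through $Q$. Writing $b=b(Q)$, set

$$\big(F(\mathrm{in}\,Q),\,F(\mathrm{out}\,Q)\big)=\begin{cases}(b+r,\ b+2Br)&\text{if $Q$ is active},\\ (b-2r,\ b-3r)&\text{otherwise.}\end{cases}\tag{2}$$

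Now let $Q$ have level at least 1 and put $s=r/B$. Apply (2) to the cells of one of its switches $\Sigma_i$. If the input of $\Sigma_i$ has value $e_i$, then

$$F(\text{selected output})=e_i-5s,\qquad F(\text{other output})=e_i+4Br-4s. \tag{3}$$

We fix the additive constant of $\Sigma_i$ by setting

$$e_i=\begin{cases}F(\mathrm{out}\,Q)+r-6is&\text{if $Q$ is active and }i>i^*,\\ F(\mathrm{in}\,Q)-6is&\text{otherwise.}\end{cases}$$

Note that $\Sigma_i$ inherits only this constant and its direction. No slope of the enclosing potential is passed on to it.

**Every connection descends by at least $s$.** We use $r\ge(6m+7)s$ throughout.

*(C1)* Since $e_1=F(\mathrm{in}\,Q)-6s$, it suffices to show $F(\mathrm{out}\,Q')\ge F(\mathrm{in}\,Q)$ for each cell $Q'$ of a floor row. Recall that $h$ is 1-Lipschitz.

- If $Q$ is inactive, so is $Q'$, and $F(\mathrm{out}\,Q')\ge b-r-3s\ge b-2r$.
- If $Q$ is active and $Q'$ is not, then $f=3r$ on $Q'$, and $F(\mathrm{out}\,Q')\ge b+2r-3s\ge b+r$.
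- If both are active, then $F(\mathrm{out}\,Q')\ge b-r+2Bs=b+r$.

*(C2)* If $\Sigma_i$ is set to pass, the source has value $e_i-5s$. This equals $e_{i+1}+s$ for $i<m$, and $F(\mathrm{out}\,Q)+r-(6m+5)s$ for $i=m$. For $i=i^*$, the source has value at least $b+4Br$ by (3), and the destination at most $b+(2B+1)r$.

*(C3)* For $i=i^*$, the source has value $b+r-(6i+5)s\ge b+2s$ and the destination has value $b+s$. Otherwise the source has value at least $b+(4B-3)r$ and the destination at most $b+3r$.

*(C4)* The cell is active, so the descent is $(2B-1)s$.

The ports of all these cells have values within $Kr$ of $b$. On a conduit of total length $l\le Kr$, let $F$ increase away from the destination at rate $s/(2l)$, except on the last edge of $(r/E)\mathbb Z^3$ before each source, where we interpolate linearly. The rate of descent then lies in $[1/K,K]$ everywhere on the conduit.

**The 0-cells.** Give the midpoint the value $b_0+h(t)$ if the cell is active and $b-5r_0/2$ otherwise. Interpolate linearly along the four arms.

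In an inactive cell, the arms from the joints and from the in-port point to the midpoint, and the fourth arm points to the out-port. In an active cell, both port arms point to the midpoint and the segment points in direction $\sigma$. In both cases the out-port itself takes its pointer from the conduit leaving it.

A joint on the highway points in direction $\sigma$. Any other joint points into an adjacent 0-cell by a fixed rule, and that cell is inactive. By (2), every one of these pointers descends by at least $1/K$. This includes the pointer from the end of the highway into an inactive cell.

**The top level.** Take a single active $j$-cell with its own secret address, with $b_0=0$ and $h(t)=-\sigma t$, and define everything inside it as above. Connect its out-port to its in-port by a conduit above the box. The downstream end of the highway is then the only sink. Center the box at the origin, so that the sink's first coordinate has sign $\sigma$.

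**The Lipschitz constant does not depend on $j$.** We proceed in four steps.

(a) Let $\Delta_i$ be the largest oscillation of $F$ on an $i$-cell. The bounds on the ports give $\Delta_0\le K$ and $\Delta_i\le Kr_i+2\Delta_{i-1}$. Since $B>2$, we get $\Delta_i\le Kr_i$.

(b) $F$ is $K$-Lipschitz on the joints of the floor cells of one switch, or of the top level. Indeed, $h$ is 1-Lipschitz, and two lines whose addresses separate in an $i$-cell are at least $r_{i-1}$ apart and differ in $f$ by at most $3r_i$.

(c) Let $u$ lie in a cell $Q$ of a row. Descend through floor rows to a smallest cell $Q'\subseteq Q$ containing $u$, and let $u'$ be a joint on a line of $Q'$. If $Q'$ has level $i\ge1$, then $u$ lies on one of its conduits or switches. It is then at distance at least $r_i/E$ from the end faces of $Q'$, and so from those of $Q$. By (a), in all cases,

$$|u-u'|+|F(u)-F(u')|\le K\big(1+\operatorname{dist}(u,\text{end faces of }Q)\big).$$

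If $u\ne v$ lie in different cells of the row, the right side is at most $2K|u-v|$, and likewise for $v$. With (b), this gives $|F(u)-F(v)|\le K|u-v|$.

(d) Choose $\Lambda$ larger than the constant in (c), the rates on the conduits, the Lipschitz constant of the 0-cells, and $E\sup_i\Delta_i/r_i$. Suppose that $F$ is $\Lambda$-Lipschitz on all $(i-1)$-cells. By (c) it is so on their rows. Lemma 3, applied to the $2m$ rows and the lattice edges of the conduits, shows that it is so on all $i$-cells. One more application handles the conduit at the top level.

After multiplying $F$ by a constant, we have a $K$-Lipschitz family that hides a goal.

**Hardness.** Let $\mu=m/2$. We show by induction that a $j$-switch, and likewise the top level, has hardness $\mu^j$. The case $j=0$ is trivial.

Let $j\ge1$. Call the switches $\Sigma_i$ of the floor cells the *children*. Their directions do not depend on $\sigma$, so a hit must fall in an active 0-cell.

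Condition on the seeds of the children. The learner's queries can then be answered using only the following tests of $w^*$:

- A query in a floor 0-cell requires testing whether $w^*$ is its address. This test has weight $m^{-j}$.
- The first hit of a child of level $i<j$ requires its direction. This takes at most one test of a prefix of length $j-i$, of weight $m^{-(j-i)}$.

No other query needs a test, and a hit of the whole switch implies a successful test.

Let $\tau_0$ count the queries in floor 0-cells and $\tau_c$ those in a child $c$ of level $i(c)$. Conditioning instead on all randomness outside $c$, the induction hypothesis gives $\mathbb P[c\text{ is hit}]\le\mu^{-i(c)}\mathbb E[\tau_c]$. By Lemma 2,

$$\mathbb P[\text{hit}]\le2m^{-j}\,\mathbb E[\tau_0]+2\sum_cm^{-(j-i(c))}\mu^{-i(c)}\,\mathbb E[\tau_c]\le\mu^{-j}\,\mathbb E\Big[\tau_0+\sum_c\tau_c\Big].$$

This completes the induction.

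Finally, take the largest $j$ for which the network fits in $\mathcal X$, setting any further coordinates to zero. Then $B^j\ge n/K$, and the hardness is

$$(B/32)^j\ge n^{1-5/\log_2B}/K.$$

Choose $m$ with $5/\log_2B<\delta$ and apply Lemma 1. ∎

### A.5 Proof of Theorem 2

A *planar switch of size $\ell$* is a family of flows of slope 1 in $[-\ell,\ell]^2$. Its sinks are the *outputs* $(\pm\ell,0)$, and $F=0$ at the *input* $(0,\ell)$. It has *drop* $\kappa$ (a positive integer), *rise* $A>0$ and *height* $\Omega$ if all its flows satisfy

$$F(\sigma\ell,0)\ge-\kappa\ell,\qquad F(-\sigma\ell,0)\ge A\ell,\qquad |F|\le\Omega\ell.$$

We alternate two operations on switches. The first multiplies the hardness but increases the drop. The second restores the drop at a cost in size. Both use the following substitution.

**Blocks.** Given a switch $\mathsf S$ of size $\ell$ and a network $N$, replace each vertex $x$ of $N$ by a *block*. The block has three nodes $p_a,q_a,o_a$ for each compass direction $a$.

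- The nodes $p_a,q_a$ lie on a ring, with $p_a$ just before $q_a$ and the directions in counterclockwise order.
- The node $o_a$ lies outside the ring and is joined to $p_a$.
- A copy of $\mathsf S$, with an independent seed, sits in the wedge between the arcs $p_ao_a$ and $p_aq_a$. Its input is joined to $p_a$, and its outputs to $o_a$ and $q_a$.
- If $N$ has an edge from $x$ to $y$ in direction $a$, a *lane* joins $o_a$ of $x$ to $q_{-a}$ of $y$. It counts as part of the block of $x$.

On each side of a block, the outgoing lane precedes the incoming one in counterclockwise order, so lanes do not cross. The graph is planar with maximum degree four. We can therefore fix one drawing along $\ell\mathbb Z^2$, the same for all blocks, in which block $x$ is centered at $C_0\ell x$ and all arcs have length between $2\ell$ and $\lambda\ell$. Here $C_0$ and $\lambda$ are absolute constants.

**Lemma 4.** *There is an absolute integer $C$ with the following property. Let $\mathsf S$ be $\Lambda$-Lipschitz, with drop $\kappa$, rise $A$ and height $\Omega$. Let $(\pi,U)$ be an $L$-Lipschitz flow of slope 1 on $N$, with $L\ge\kappa$. Declare each vertex open or masked, the sinks being open. Give each masked $x$ a menu, which is a set of its neighbors containing $\pi(x)$. Assume:*

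1. *$U(x)-U(\pi(x))\ge\kappa$ whenever $\pi(x)$ is masked;*
2. *$A\ge C\max\{\kappa,\,U(y)-U(x)\}$ whenever $x$ is masked and $y$ is in its menu.*

*Then the blocks carry a $\max\{\Lambda,C(L+\Omega)\}$-Lipschitz flow of slope 1, with one sink for each sink of $\pi$. In a masked block, the pointers outside the copies of $\mathsf S$ depend only on the menu, and the directions of the copies only on $\pi(x)$. In an open block, both depend only on $\pi(x)$.*

*Suppose also that $(\pi,U)$ satisfies the conditions for a switch of size $b$, drop $\kappa'$ and rise $A'$. Let $\kappa_{\rm in}$ be $\kappa$ if its input is masked and $1$ otherwise. Then the new flow extends to one satisfying these conditions with*

$$\text{size }(b+1)C_0\ell,\quad\text{drop }C(\kappa'+\kappa_{\rm in}),\quad\text{rise }A'/C-C\kappa_{\rm in},\quad\text{height }CL+\Omega/2.$$

*Proof.* Let $\kappa_x=\kappa$ for masked $x$ and $\kappa_x=1$ for open $x$. Put

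$$C_1=9(1+2\lambda),\qquad F_x=C_1\ell\,U(x),\qquad u_x=(\kappa_x+2\lambda)\ell,$$

so that $9u_x\le C_1\kappa_x\ell$. Number the directions in ring order so that 4 is that of $\pi(x)$. At a sink the numbering is fixed in advance, and $o_4$ is the new sink. Give the nodes

$$q_4,\ p_1,\ q_1,\ p_2,\ q_2,\ p_3,\ q_3,\ p_4,\ o_4$$

the values $F_x+8u_x,\ F_x+7u_x,\ \dots,\ F_x$. We now direct some arcs, one out of each node and output other than a sink, so that each descends by at least $\lambda\ell$.

*Masked blocks.* Direct each $q_a$ to the next node of the ring, each $p_a$ to the input of its copy, and all arcs at outputs away from the copies. Direct $o_a$ along its lane if direction $a$ is in the menu, and to $p_a$ otherwise. These choices depend only on the menu.

Set copy 4 toward $o_4$ and each other copy toward $q_a$. Shift the potential of copy $a$ so that its input has value $F(p_a)-\lambda\ell$. For $a\ne4$, put $o_a$ at $\lambda\ell$ above the node to which it is directed.

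A selected output has value at least $F(p_a)-(\lambda+\kappa)\ell$, which is $\lambda\ell$ above the node that follows it. An unselected output has value at least $F_x+A\ell$. The node that follows it has value at most $\max\{F_x,F_y\}+C_1\kappa\ell-\lambda\ell$ for some $y$ in the menu. Assumption 2 gives the required descent if $C\ge2C_1$.

*Open blocks.* Direct the path through the nine nodes in the order listed, and then lane 4 unless $x$ is a sink. For $a\ne4$, direct $o_a$ to $p_a$ and give it the value $F(p_a)+\lambda\ell$. Give the copies fixed directions and input values $F_x+9u_x+\kappa\ell$, and direct the arcs at their outputs away from them. All these arcs inside the block descend by at least $\lambda\ell$.

*Lane 4.* In both cases let $y=\pi(x)$. The slope of $U$ and assumption 1 give $F_x-F_y\ge C_1\kappa_y\ell\ge9u_y$, so lane 4 descends by at least $u_y$.

On each arc not yet directed, fix an interior point of $\ell\mathbb Z^2$. Give it a value $\lambda\ell$ above the higher end and direct both parts away from it, choosing its own pointer by a fixed rule. Linear interpolation along all arcs now gives a flow of slope 1.

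On block $x$ we have $|F-F_x|\le(O(L)+\Omega)\ell$, with an absolute implied constant. Hence $F$ is $O(L+\Omega)$-Lipschitz on each lattice edge of an arc. Since $U$ is $L$-Lipschitz, the same holds for all pairs at distance at least $\ell$. Lemma 3 gives the Lipschitz bound.

For the last statement, let $\ell'=(b+1)C_0\ell$ and take direction 4 outward at the two sinks. Add an arc from $(0,\ell')$ to the upper $q$ node of block $(0,b)$, and arcs from the two sinks $o_4$ to $(\pm\ell',0)$. We may assume that $\lambda\ell$ also bounds their lengths, and we let each descend by $\lambda\ell$. The new input has value in $[0,C_1\kappa_{\rm in}\ell]$, and the outputs have values $C_1\ell\,U(\pm b,0)-\lambda\ell$. Subtracting the input value and using $|U|\le3Lb$ gives the stated parameters. ∎

Put $\kappa_0=4C$, and call a switch *steep* if its rise is at least $4C^3$ times its drop.

**Composition.** Let $\mathsf T$ be a steep $\Lambda_{\mathsf T}$-Lipschitz switch with drop $\kappa_{\mathsf T}$ and hardness $M_{\mathsf T}$. Let $\mathsf S$ have drop $\kappa_0$, rise at least $C\kappa_0\Lambda_{\mathsf T}$ and hardness $M_{\mathsf S}$.

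Multiply the potentials of $\mathsf T$ by $\kappa_0$, mask all its vertices except the sinks, and put all neighbors in every menu. Lemma 4 gives a switch with drop $\kappa_1=2C\kappa_0\kappa_{\mathsf T}$ and rise at least $\kappa_0(4C^2\kappa_{\mathsf T}-C)\ge C\kappa_1$.

Its hardness is $M_{\mathsf T}M_{\mathsf S}$. To see this, take a learner making $\tau$ queries and simulate it with access to $\mathsf T$. Draw the seeds of the copies, and query $x$ only at the first hit of each copy in block $x$. Conditioning on the randomness outside each copy and summing over the copies shows that the simulation makes at most $\mathbb E[\tau]/M_{\mathsf S}$ queries in expectation. A hit of the composite switch must hit a copy whose direction depends on $\sigma$, so the simulation then hits $\mathsf T$.

**Reset.** Let $\mathsf S$ have drop $\kappa$, rise at least $C\kappa$ and hardness $M_{\mathsf S}$. Given positive integers $m$ and $H$, put $w=\kappa m$ and draw $y^*$ uniformly from $[m]$. Let $h(t)=-|t|$ if $\sigma t\ge0$, and $h(t)=H|t|$ otherwise. On the array $|t|\le w$, $1\le y\le m$, set

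$$U(t,y)=h(t)+\kappa|y-y^*|.$$

Row $y^*$ is open and points in direction $\sigma$. The other vertices of the array are masked and point toward row $y^*$. Their menus are their vertical neighbors in the array.

Add the following open vertices, whose pointers are fixed:

- a stem $t=0$, $m<y\le2w$, pointing down, with $U(0,y)=U(0,m)+\kappa+y-m$;
- two columns $t=\pm2w$, $0\le y\le m$, pointing down to the sinks $(\pm2w,0)$, with $U=h(\pm w)-2w+y$;
- the continuation of each row to both columns, pointing outward, with $U$ interpolated linearly.

This flow has slope 1, is $(H+\kappa+3)$-Lipschitz, and satisfies assumptions 1 and 2. Its input $(0,2w)$ is open and has value in $[0,3w]$. Its outputs have values $-3w$ and $(H-2)w$. After normalization it therefore has size $2w$, drop 3 and rise $(H-5)/2$. Lemma 4 gives a switch with drop $\kappa_0$, whatever $\kappa$ was, and with any prescribed rise if $H$ is large enough.

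A hit of this switch must fall in a block of row $y^*$ of the array. Some copy of $\mathsf S$ is hit with probability at most $\mathbb E[\tau]/M_{\mathsf S}$. Given the seeds of the copies, and until one of them is hit, a query in row $y$ only tests whether $y=y^*$. By Lemma 2, the new hardness is

$$\big(1/M_{\mathsf S}+2/m\big)^{-1}.$$

For $m=4M$, this is at least $\min\{M_{\mathsf S}/2,\,M\}$.

**Iteration.** Let $\mathsf T$ be steep, with size $b$ and hardness $M_{\mathsf T}\ge4$, and let $M\ge4$ be an integer. Here $K$ denotes constants depending only on $\Lambda_{\mathsf T}$. Note that $\kappa_{\mathsf T}\le2\Lambda_{\mathsf T}$, because the rise of $\mathsf T$ is at most $2\Lambda_{\mathsf T}$.

Put $A=4C^3\kappa_0\Lambda_{\mathsf T}$. Start from the four-vertex switch of size 1 and hardness 1, with values $0$ at the input, $-1$ at the origin, $-2$ at the selected output and $A$ at the other. In each round, use the current switch as $\mathsf S$ in a composition with $\mathsf T$, and then reset to rise $A$ with $m=4M$.

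Every round ends with drop $\kappa_0$ and rise $A$, so the next round can be applied. A round multiplies the size by at most $KbM$. It multiplies the hardness by $M_{\mathsf T}/2$ until the hardness reaches $M$.

Every use of Lemma 4 has $L\le K$. The heights obey $\Omega_{\rm new}\le CL+\Omega/2$ and so stay bounded, and hence so do the Lipschitz constants. We obtain a steep $K$-Lipschitz switch of hardness $M$ whose size $\ell$ satisfies

$$\log\ell\le\Big\lceil\frac{\log M}{\log(M_{\mathsf T}/2)}\Big\rceil\log(KbM). \tag{4}$$

**Induction on the exponent.** We claim that for every $k\ge1$ there is $K_k$ such that, for every integer $M\ge4$, some steep $K_k$-Lipschitz switch has hardness $M$ and

$$\log\ell\le K_k(\log M)^{1+1/k}.$$

For $k=1$, by (4), it suffices to exhibit one steep switch of hardness 4. In $[-8,8]\times[0,8]$, take the columns $t=0,\pm8$, pointing down, and all rows, pointing outward. Let $(0,0)$ point right. As the only exception, let $(0,y^*)$ point in direction $\sigma$, where $y^*$ is uniform in $[8]$.

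The pointers form two trees. Let $F$ be the number of steps to the sink, minus 16 on the tree containing the input and plus $64C^3$ on the other. This switch has drop 2 and is steep, and its hardness is 4 by Lemma 2.

For the step from $k$ to $k+1$, take $\mathsf T$ from the claim for $k$, with

$$M_{\mathsf T}=\max\big\{4,\ \lceil\exp((\log M)^{k/(k+1)})\rceil\big\}.$$

Then $\log b=O_k(\log M)$, and (4) gives $\log\ell=O_k\big((\log M)^{1+1/(k+1)}\big)$. This proves the claim.

**Conclusion.** Apply the reset to the switch of the claim, with $m=4M$ and $H=1$. This time keep only the array, and make $(\sigma w,y^*)$ the sink. By Lemma 4 and the same hardness argument, the resulting family hides a goal, has hardness $M/2$, and has a Lipschitz constant depending only on $k$. It fits in $\mathcal X$ for some $M\ge\exp(c_k(\log n)^{k/(k+1)})$, where $c_k>0$. Choose $k$ with $1/(k+1)<\delta$ and apply Lemma 1. ∎

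### A.6 Proof of Proposition 2

Since costs are symmetric, adjacent states satisfy

$$\tilde r(x,y)-\tilde r(y,x)=2\big(J(x)-J(y)\big).$$

For any two states with $|x-y|\le R$, sample a uniform edge of a shortest lattice path between them, query it in both directions, and multiply half the difference by $|x-y|$. This is an unbiased estimate of $J(x)-J(y)$, sub-Gaussian at scale $O(R)$.

Maintain a state $x$ with $J(x)\le R$, starting from $x=0$ and $R=\rho Dn$. By (1), the goal lies within distance $R$ of $x$. Choose $O(1)$ states in this ball so that each state of the ball is within $R/(4\rho)$ of one of them. One of the chosen states has $J\le R/4$.

Estimate $J(y)-J(x)$ to within $R/8$ for each chosen $y$, and move to the one with the smallest estimate. The new state has $J\le R/2$. After $O(\log n)$ rounds $R<1$, so $x=g$. With $O(\log\log n)$ samples per estimate, all estimates are accurate with probability at least $2/3$. ∎
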